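# Minimax ensemble LDA via the modified Cholesky decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two normal populations with a common covariance matrix are discriminated by a weighted vote of linear discriminant analysis (LDA) rules, built from the modified Cholesky decomposition (MCD) under several variable orderings. The ratio of the error of the vote to the Bayes error is bounded with no sparsity of the mean difference and no restriction on $p/n$. The rate is at most a constant times the square of the one known for a single Cholesky-based rule. Lower bounds valid for all classifiers determine the minimax order of the logarithm of this ratio, both under a bound on the number of nonzero Cholesky entries and under bounds on their number per row and column. Necessary and sufficient conditions for asymptotic optimality follow.

**Keywords:** Ensemble learning; Minimax rate; Precision matrix; Relative misclassification error; Variable ordering

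## 1. Introduction

We consider the classification of a $p$-dimensional observation into one of two normal populations, given $n$ labelled samples. Let $\Omega$ be the common precision matrix, $\delta$ the difference of the means and $\Delta_p^2=\delta^{\mathrm T}\Omega\delta$. The Bayes error $R=\Phi(-\Delta_p/2)$ may be exponentially small, so a rule with error $R_n$ is judged by the ratio $R_n/R$. The theory of high-dimensional LDA falls roughly into two categories.

The first category assumes that $\beta=\Omega\delta$ is sparse and estimates it directly (Cai and Liu, 2011; Mai et al., 2012). For $s$-sparse $\beta$, Cai and Zhang (2019) found the minimax excess error. It has order $s\ln p/n$ for bounded $\Delta_p$, with an extra factor $\exp\{-(1/8+o(1))\Delta_p^2\}$ for growing $\Delta_p$. The $o(1)$ in this statement leaves the order of $R_n/R-1$ open. When $\beta$ is dense, these results gain nothing from structure in $\Omega$.

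The second category plugs in a regularized matrix estimate. Shao et al. (2011) treated a sparse covariance and Fan et al. (2013) a sparse precision matrix, both with sparse $\delta$. The MCD of Pourahmadi (1999) reduces the estimation of $\Omega$ to regressions, which can be penalized (Huang et al., 2006). For a known ordering, Verzelen (2010) obtained minimax Frobenius rates, and Liu and Ren (2020) minimax spectral rates for bandable factors. Further spectral bounds are due to Yu and Bien (2017), under irrepresentability, and to Lee et al. (2019), for factors with sparse rows and columns.

The work closest to ours is Gao et al. (2023), who let Cholesky-based LDA rules vote over random orderings. Suppose the Cholesky factor has $\varphi$ nonzero subdiagonal entries and $b_n=\sqrt{(\varphi+p)\ln p/n}\to0$. Their Theorem 1 states that a single base classifier has $R_n=\Phi(-[1+O_p(b_n)]\Delta_p/2)$, so that $R_n/R\to1$ if $b_n\Delta_p^2\to0$. It requires $p\ln p=o(n)$, does not cover the vote, and comes with no lower bound.

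General oracle inequalities for ensembles are available for exponential weights (Catoni, 2007; Lecué, 2007) and majority votes (Maillard et al., 2021). Their additive remainders are of order at least $1/n$, which can be far larger than $R$.

In this paper we modify the ensemble of Gao et al. (2023) and analyse the vote itself. We replace $b_n$ by a rate $a_n=O(b_n^2)$, which can tend to zero when $p$ is nearly exponential in $n$. We then find the minimax rate in their model, logarithms included. With $\bar\varphi=\min(\varphi,p)$, an asymptotically optimal rule exists if and only if
$$p+\min(\Delta_p^2,\varphi)\,\bar\varphi\ln(ep/\bar\varphi)=o(n).$$
If instead the factor has at most $s_r$ such entries per row and $s_c$ per column, with $s_r,s_c\le p^{1/2-\epsilon}$, the condition is $p+\Delta_p^2s_rs_c\ln p=o(n)$. The proposed vote attains the latter rate without knowing $s_r$, $s_c$ or $\Delta_p$.

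Section 2 describes the classifier. Section 3 states the theoretical results, and Section 4 gives examples. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Method

### 2.1. Model and algorithm

The two classes have equal prior probabilities, and
$$X\mid y=0\sim N(\mu_0,\Sigma),\qquad X\mid y=1\sim N(\mu_1,\Sigma).$$
Write $\Omega=\Sigma^{-1}$, $\delta=\mu_0-\mu_1$ and $\mu=(\mu_0+\mu_1)/2$. We take $p\ge2$, $n\ge10$ and fixed class sizes $n_0,n_1\ge n/4$. The class sample means give $\hat\delta$ and $\hat\mu$. A positive definite estimate $\hat\Omega$ defines the LDA rule
$$h(x)=\mathbb I\{(x-\hat\mu)^{\mathrm T}\hat\beta<0\},\qquad \hat\beta=\hat\Omega\hat\delta. \tag{1}$$

Orthonormal contrasts within the classes yield $n-2$ independent $N(0,\Sigma)$ vectors, independent of the sample means. Put $m=\lfloor (n-2)/2\rfloor$. Two disjoint groups of $m$ contrasts form the rows of matrices $Z$ and $W$. Let $S=Z^{\mathrm T}Z/m$.

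**Algorithm 1: Ensemble LDA with pruned Cholesky factors.**

*Input:* the training set, orderings $\sigma_1,\dots,\sigma_M$ chosen independently of it, and a penalty $\lambda$.

*Step 1.* For each ordering $\sigma_t$ and each level $k$ of Section 2.2, compute $\hat\Omega_{t,k}$ from $Z$. Form $\hat\beta_{t,k}$ and $h_{t,k}$ by (1).

*Step 2.* Compute the weights $w_{t,k}$ from $W$ by (4).

*Output:* $H(x)=\mathbb I\{\sum_{t,k}w_{t,k}h_{t,k}(x)>1/2\}$.

### 2.2. Modified Cholesky decomposition

Fix an ordering and label the variables accordingly. The MCD is $\Omega=T^{\mathrm T}D^{-1}T$, with $T=(t_{jl})$ unit lower triangular and $D=\mathrm{diag}(d_j^2)$. The vector $t_j=(t_{jl})_{l<j}$ is minus the coefficient vector in the regression of $X_j$ on its predecessors, and $d_j^2$ is the residual variance. Let $Z_j$ be column $j$ of $Z$ and $Z_{<j}$ the preceding columns. Define $\hat T$ and $\hat D$ by
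$$\hat t_j\in\arg\min_t\Big\{\frac1{2m}\|Z_j+Z_{<j}t\|^2+\lambda\|t\|_1\Big\},\qquad \hat d_j^2=\frac1m\|Z_j+Z_{<j}\hat t_j\|^2. \tag{2}$$
Here $\|\cdot\|$ is the Euclidean or spectral norm. By the optimality conditions, a zero residual would force $\hat t_j=0$ and $Z_j=0$. Hence $\hat d_j^2>0$ almost surely.

The regressions are run separately, so their errors may accumulate in one column. To prevent this we solve, for a level $k$, the linear program
$$\min_{0\le x_{jl}\le1}\ \max_j\sum_{l<j}(1-x_{jl})\hat t_{jl}^2\quad\text{subject to}\quad\sum_{j>l}x_{jl}\le k\ \text{ for every }l. \tag{3}$$
The pruned factor $\hat T^{(k)}$ sets $\hat t_{jl}$ to zero wherever $x_{jl}<1/2$. The precision estimate is $\hat T^{(k)\mathrm T}\hat D^{-1}\hat T^{(k)}$, returned to the original labelling.

The levels are the powers $1,2,4,\dots$ below $p$, together with $k=p$, at which nothing is pruned. When $m\ge p$ we add a level $k=*$ for the unpenalized MCD estimate $S^{-1}$.

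### 2.3. Weighted voting

Training errors say little about rules whose error is far below $1/n$. We therefore weight by Fisher's criterion on the held-out contrasts:
$$w_{t,k}\ \propto\ \nu_k\left\{\frac{(\hat\beta_{t,k}^{\mathrm T}\hat\delta)^2}{\|W\hat\beta_{t,k}\|^2}\right\}^{m/8},\qquad\sum_{t,k}w_{t,k}=1. \tag{4}$$
Here $\nu_k=1/k$ for $k<p$ and $\nu_p=\nu_*=1$, so that $\sum_k\nu_k\le4$. These are exponential weights whose temperature needs no tuning. The running time of Algorithm 1 is polynomial in $n$, $p$ and $M$.

## 3. Theoretical properties

Let $R_n$ denote the average of the two misclassification probabilities of a rule, given the training set. We use the terminology of Shao et al. (2011).

**Definition 1.** A rule is *asymptotically optimal* if $R_n/R\to1$ in probability, and *asymptotically sub-optimal* if $R_n-R\to0$ in probability.

We assume the following conditions.

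- **(C1)** The eigenvalues of $\Omega$ lie in $(1/h_1,h_1)$ for a constant $h_1>1$.
- **(C2)** $\lambda=A\sqrt{\ln p/m}$ for a constant $A$ that is sufficiently large in terms of $h_1$.
- **(C3)** $1/h_2\le\max_j\delta_j^2\le h_2$ for a constant $h_2\ge1$.

Conditions (C1) and (C3) are those of Gao et al. (2023). Condition (C2) is the usual Lasso tuning and replaces their condition on the sum of the penalties. Their condition $b_n\to0$ is dropped.

Write $a\wedge b=\min(a,b)$. For an ordering $\sigma$, let $\varphi(\sigma)$ be the number of nonzero subdiagonal entries of $T$, and let
$$s_r(\sigma)=\max_j\sum_{l<j}\Big(1\wedge\frac{|t_{jl}|}\lambda\Big),\qquad s_c(\sigma)=\max_l\sum_{j>l}\Big(1\wedge\frac{|t_{jl}|}\lambda\Big).$$
Each of the three is replaced by 1 if it is smaller. The capped sums, a measure of sparsity used by Zhang and Zhang (2014), are at most the corresponding counts of nonzero entries. Define
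$$\kappa(\sigma)=\min\Big\{p,\ \ s_r(\sigma)s_c(\sigma)\ln p,\ \ \Big(1\wedge\frac{\varphi(\sigma)}{\Delta_p^2}\Big)\varphi(\sigma)\ln p\Big\}.$$
The third entry is included only if $\varphi(\sigma)\ln p\le c_0n$, where $c_0>0$ is a small constant depending on $h_1$ and $A$. Let $\kappa_{(1)}\le\dots\le\kappa_{(M)}$ be the sorted values $\kappa(\sigma_t)$, and put
$$\psi_n=\frac pn+\frac{\Delta_p^2}n\min_{1\le q\le M}\Big\{\kappa_{(q)}+\ln\frac Mq\Big\},\qquad a_n=\frac{\psi_n}{\Delta_p^2}. \tag{5}$$
Random orderings are conditioned on.

**Theorem 1.** *Suppose (C1)–(C3) hold. For every $\alpha>0$ there is $K=K(\alpha,h_1,h_2,A)$ such that the classifier of Algorithm 1 satisfies*
$$P\{\ln(R_n/R)>K\psi_n\}\le\alpha \tag{6}$$
*for all $n$, $p$, $M$ and all orderings. Moreover:*

*(i) If $a_n\to0$, then $R_n=\Phi(-[1+O_p(a_n)]\Delta_p/2)$.*

*(ii) If $\psi_n\to0$, then the classifier is asymptotically optimal and $R_n/R-1=O_p(\psi_n)$, whether or not $\Delta_p$ is bounded.*

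*(iii) If $\Delta_p\to\infty$ and $a_n\to0$, then it is asymptotically sub-optimal and $\ln R_n/\ln R\to1$ in probability.*

*(iv) If $p\to\infty$ and $\varphi=\varphi(\sigma)$ satisfies $\varphi\ln p\le c_0n$, then (i)–(iii) also hold for the single unpruned Lasso rule under $\sigma$, with $\psi_n=\{p+(\Delta_p^2\wedge\varphi)\varphi\ln p\}/n$.*

If every ordering has $\varphi(\sigma_t)\le\varphi$ and $b_n\to0$, then $a_n=O(b_n^2)$. The squaring reflects the fact that the error of a linear rule is quadratic in its angle to $\beta$, which was also used by Girard (2009) and Cai and Zhang (2019). There are three further gains. The term $p\ln p$ becomes $p/\Delta_p^2$. The total count $\varphi$ can be replaced by the local quantity $s_rs_c$. Finally, only a fraction $q/M$ of the orderings need be favourable, at the price $\ln(M/q)$.

We next show that such rates cannot be improved by any classifier, linear or not.

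**Definition 2.** We call $\psi$ the *minimax rate* on a parameter set if the following two statements hold. Some rule has $\ln(R_n/R)=O_p(\psi)$ uniformly on the set. For a constant $c>0$, every rule has $P\{\ln(R_n/R)\ge c\psi\}\ge c$ at some point of the set.

Let $\Theta$ be the set of $(\mu_0,\mu_1,\Sigma)$ satisfying (C1), (C3) and $\Delta\le\Delta_p\le2\Delta$. For positive integers $\varphi$, $s_r$ and $s_c$, define two subsets.

- $\Theta_1$: under some ordering, $T$ has at most $\varphi$ nonzero subdiagonal entries.
- $\Theta_2$: under the natural ordering, $T$ has at most $s_r$ such entries in each row and $s_c$ in each column.

**Theorem 2.** *Fix $\epsilon>0$. Let $p$ exceed a constant depending on $\epsilon$, and let $1\le\Delta^2\le p/8$.*

*(i) For every $\varphi\ge1$, with $\bar\varphi=\varphi\wedge p$, the minimax rate on $\Theta_1$ is*
$$\Delta^2\wedge\Big\{\frac pn+(\Delta^2\wedge\varphi)\Big(1\wedge\frac{\bar\varphi\ln(ep/\bar\varphi)}n\Big)\Big\}.$$
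*The rate is the same if the ordering is known.*

*(ii) If $s_r,s_c\le p^{1/2-\epsilon}$, the minimax rate on $\Theta_2$ is*
$$\Delta^2\wedge\frac{p+\Delta^2s_rs_c\ln p}{n}.$$
*Algorithm 1 attains it under (C2) whenever $M\le p$ and the natural ordering is in the list.*

*(iii) On either set, a rule that is asymptotically optimal along every sequence of parameters exists if and only if the minimax rate tends to zero.*

Part (i) shows that a bound on the total count ceases to help once $\varphi$ is of order $p$. The rate is then $\Delta^2(1\wedge p/n)$, as for an unrestricted $\Omega$, and Algorithm 1 attains it with any orderings. Algorithm 1 also attains the rate in (i) if $\varphi\le p^{1-\epsilon}$, $\varphi\ln p\le c_0n$, and a fixed fraction of the orderings have $\varphi(\sigma_t)\le\varphi$. The rule that covers all cases of (i) uses an exhaustive search.

## 4. Examples

A sparse precision matrix can have a dense Cholesky factor under a poor ordering. For banded and lattice models, $s_r$ and $s_c$ nevertheless stay small.

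**Proposition 1.** *Suppose (C1) and (C2) hold. Suppose the variables can be placed at distinct points of $\mathbb Z^d$ so that $\Omega_{jl}=0$ whenever $j$ and $l$ are at distance greater than $b$, with $d$ and $b$ fixed. Then $s_r(\sigma)$ and $s_c(\sigma)$ are $O(\ln^dn)$, uniformly over all orderings.*

The placement need not be known.

**Example 1.** Scenarios 1–4 of Gao et al. (2023) are tridiagonal after relabelling, and their simulated means have $\Delta_p^2$ of order $p$. Their condition for asymptotic optimality then requires $p^3\ln p=o(n)$. By Proposition 1, any list of orderings gives $a_n=O(\ln^2n\ln p/n)$. The vote is therefore asymptotically optimal when $p\ln^3n=o(n)$, while $p=o(n)$ is necessary even for $\Sigma=I$ (Prior 1 in Appendix A.2). It attains the Bayes error exponent as soon as $\ln p=o(n/\ln^2n)$.

**Example 2.** Let $T$ have about $s$ entries per row and column under a listed ordering, with $M\le p$ and $p=o(n\Delta_p^2)$. The condition $b_n\to0$ requires $ps\ln p=o(n)$. A row of $\Omega$ may have about $s^2$ nonzero entries, so spectral bounds based on row sparsity of $\Omega$ (Cai et al., 2011) require $s^4\ln p=o(n)$. Theorem 1(i) requires only $s^2\ln p=o(n)$. By Theorem 2(ii), this condition is necessary for attaining the Bayes exponent when $s\le p^{1/2-\epsilon}$.

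## 5. Discussion

We have determined the order of $\ln(R_n/R)$ for two kinds of sparse Cholesky factors, and shown that a polynomial-time vote adapts to the favourable orderings in its list. The guarantee concerns the weights (4), not weights based on training errors.

Three questions remain. We have not determined leading constants. We do not know the minimax rate under row and column sparsity when the ordering is completely unknown, since listing all orderings can cost $\ln p!$ in (5). Finally, the term $p/n$ is the price of an unrestricted $\delta$. When $\beta$ is sparse, direct methods avoid it, and it would be useful to exploit both kinds of structure at once.

## Appendix A

The letters $c$ and $C$ denote positive constants depending only on $h_1,h_2,A$ and $\epsilon$. Conditions (C1) and (C3) imply
$$c\le\Delta_p^2\le Cp,\qquad 0\le\ln(R_n/R)\le C\Delta_p^2,\qquad 1/h_1\le d_j^2\le h_1,\qquad\|T\|\le h_1. \tag{7}$$
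A $\Sigma$-angle is an angle for the inner product $u^{\mathrm T}\Sigma v$, whose norm is $\|\cdot\|_\Sigma$. The $\Sigma$-angle between $\beta$ and any $v\ne0$ is at most $C\|v-\beta\|/\Delta_p$.

We use two known results. By Raskutti et al. (2010, Theorem 1), with probability at least $1-Ce^{-cm}$,
$$\|Zv\|/\sqrt m\ge\tfrac14\|v\|_\Sigma-9\sqrt{h_1\ln p/m}\,\|v\|_1\quad\text{for all }v. \tag{8}$$
By Vershynin (2018, Theorem 4.6.1), for a set $V$ of $l$ variables and $x\ge0$, with probability at least $1-2e^{-x}$,
$$\|S_{VV}-\Sigma_{VV}\|\le C\big\{\sqrt{(l+x)/m}+(l+x)/m\big\}. \tag{9}$$

### A.1. Proof of Theorem 1

We need four lemmas. The first follows the standard Lasso argument (Bickel et al., 2009). For a fixed ordering, put
$$\epsilon_j=Z_j+Z_{<j}t_j,\qquad\tilde d_j^2=\|\epsilon_j\|^2/m,\qquad\rho_j^2=\lambda^2\sum_{l<j}(1\wedge|t_{jl}|/\lambda).$$

**Lemma 1.** *Let $\lambda\le1$. With probability at least $1-2/p-Ce^{-cm}$, every $j$ with $\rho_j\le c$ satisfies*
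$$\|\hat t_j-t_j\|^2+\lambda\|\hat t_j-t_j\|_1+|\hat d_j^2-\tilde d_j^2|\le C\rho_j^2,\qquad|\tilde d_j^2-d_j^2|\le\lambda.$$

*Proof.* The vector $\epsilon_j\sim N(0,d_j^2I)$ is independent of $Z_{<j}$. For $A$ large, Bernstein's inequality and a union bound give $\|Z_{<j}^{\mathrm T}\epsilon_j\|_\infty\le m\lambda/2$ and $|\tilde d_j^2-d_j^2|\le\lambda$ for all $j$, with probability at least $1-2/p$. Assume this and (8).

Let $v=\hat t_j-t_j$ and $B=\{l<j:|t_{jl}|>\lambda\}$. Comparing the objective (2) at $\hat t_j$ and $t_j$ gives
$$\|Z_{<j}v\|^2/m+\lambda\|v\|_1\le4\lambda\|v_B\|_1+4\lambda\|(t_j)_{B^c}\|_1\le4\rho_j\|v\|+4\rho_j^2. \tag{10}$$
If $\|v\|>\rho_j$, then (8) and (10) yield $c\|v\|\le(8\rho_j\|v\|)^{1/2}+C\rho_j\|v\|$. For small $\rho_j$ we thus have $\|v\|\le C\rho_j$ in all cases. The left side of (10) is then at most $C\rho_j^2$, and it also bounds $|\hat d_j^2-\tilde d_j^2|$. □

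**Lemma 2.** *Let $k\ge s_c(\sigma)$ and $\rho\ge\lambda\sqrt{s_r(\sigma)}$. If every row of $\hat T-T$ has norm at most $\rho$, then $\|\hat T^{(k)}-T\|\le10\sqrt k\,\rho$.*

*Proof.* Obtain $T^0$ from $T$ by deleting the subdiagonal entries of modulus at most $\lambda$. The absolute row and column sums of $T-T^0$ are at most $s_r\lambda$ and $s_c\lambda$. Hence $\|T-T^0\|\le\lambda\sqrt{s_rs_c}\le\sqrt k\rho$. The rows of $T-T^0$ have norm at most $\rho$, so those of $\hat T-T^0$ have norm at most $2\rho$.

The indicator of the subdiagonal support of $T^0$ is feasible in (3), with value at most $4\rho^2$. Rounding an optimal solution therefore keeps at most $2k$ subdiagonal entries per column and deletes squared mass at most $8\rho^2$ per row. Thus $E=\hat T^{(k)}-T^0$ has rows of norm at most $5\rho$ and at most $3k$ nonzero entries per column. By the Cauchy–Schwarz inequality,
$$\|Ev\|^2\le25\rho^2\sum_j\sum_{l:E_{jl}\ne0}v_l^2\le75k\rho^2\|v\|^2 .$$
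Adding the two bounds proves the lemma. □

**Lemma 3.** *Let $g$ and finitely many $g_i$ be $N(0,I_m)$ vectors, each $g_i$ independent of $g$, with $m\ge4$. For a probability vector $\pi$ and numbers $\tau_i\ge0$, set*
$$\Lambda_i=\|g+\tau_ig_i\|^2/\|g\|^2,\qquad w_i\propto\pi_i\Lambda_i^{-m/8},\qquad\textstyle\sum_iw_i=1.$$
*If $G=\{i:\tau_i^2\le\varepsilon\}$ has $\pi(G)>0$, then for $0<\gamma\le1$ and $K\ge1$,*
$$P\Big\{\sum_{i:\tau_i^2>\gamma}w_i>\frac14\Big\}\le2e^{-m/16}+\frac1K+\frac{12}{\pi(G)}\exp\Big\{K(1+m\varepsilon)-\frac{m\gamma}{512}\Big\}.$$

*Proof.* Condition on $g$ with $m/2\le\|g\|^2\le2m$. This fails with probability at most $2e^{-m/16}$.

The function $\|x\|^{-m/2}$ is superharmonic on $\mathbb R^m$, because $m/2\le m-2$. Hence $E\Lambda_i^{-m/4}\le1$. Also, $\Lambda_i\ge1+\tau_i^2/8$ unless $\|g_i\|^2<m/2$ or $g^{\mathrm T}g_i<-\tau_im/8$. These exceptions have total probability at most $e^{-m/16}+e^{-m\tau_i^2/256}$. For $\tau_i^2>\gamma$, the Cauchy–Schwarz inequality gives
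$$E\Lambda_i^{-m/8}\le(1+\gamma/8)^{-m/8}+(2e^{-m\gamma/256})^{1/2}\le3e^{-m\gamma/512}. \tag{11}$$

For $i\in G$ we have $E|\Lambda_i-1|\le3\sqrt{\varepsilon/m}+2\varepsilon$, so $(m/8)E|\Lambda_i-1|\le1+m\varepsilon$. By Jensen's and Markov's inequalities, with probability at least $1-1/K$,
$$\sum_i\pi_i\Lambda_i^{-m/8}\ge\pi(G)\exp\Big\{-\frac m8\sum_{i\in G}\frac{\pi_i}{\pi(G)}|\Lambda_i-1|\Big\}\ge\pi(G)e^{-K(1+m\varepsilon)}.$$
Now apply Markov's inequality and (11) to $\sum_{\tau_i^2>\gamma}\pi_i\Lambda_i^{-m/8}$. □

Write $R(h)$ for the error of a given classifier $h$, and let $\bar e=\hat\mu-\mu$.

**Lemma 4.** *(a) If $\hat\beta$ has $\Sigma$-angle $\omega$ with $\beta$, the rule (1) satisfies*
$$\ln\{R(h)/R\}\le C(\Delta_p^2\omega^2+Q),\qquad Q=(\beta^{\mathrm T}\bar e)^2+\bar e^{\mathrm T}\Omega\bar e,\qquad EQ\le Cp/n.$$
*(b) If classifiers with $\ln\{R(h_i)/R\}\le\ell$ carry weight at least $3/4$, the vote $H$ satisfies $\ln\{R(H)/R\}\le4\ell$.*

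*Proof.* (a) With $b=\hat\beta/\|\hat\beta\|_\Sigma$, we have $R(h)=\frac12\sum_\pm\Phi(-\frac12\Delta_p\cos\omega\pm b^{\mathrm T}\bar e)$. The function $\ln\Phi$ is concave, and its slope at $-\Delta_p/2$ is $r\le1+\Delta_p/2\le C\Delta_p$. Therefore
$$\ln\{R(h)/R\}\le r\Delta_p(1-\cos\omega)/2+\ln\cosh(rb^{\mathrm T}\bar e).$$
The bound follows from $|b^{\mathrm T}\bar e-\beta^{\mathrm T}\bar e/\Delta_p|\le\omega(\bar e^{\mathrm T}\Omega\bar e)^{1/2}$ and $\ln\cosh(x+y)\le x^2/2+|y|$. Finally, $EQ\le C(\Delta_p^2+p)/n\le Cp/n$.

(b) Let $h^*$ be the Bayes rule and $f_0,f_1$ the class densities. Every classifier satisfies
$$R(h)-R=\frac12\int|f_0-f_1|\,\mathbb I\{h\ne h^*\}. \tag{12}$$
Wherever $H\ne h^*$, weight at least $1/2$ disagrees with $h^*$, and at least $1/4$ of the total weight does so among the stated classifiers. Hence $R(H)/R-1\le4(e^\ell-1)\le e^{4\ell}-1$. □

*Proof of Theorem 1.* If (6) failed for some $\alpha$, it would fail along a sequence of problems with $K\to\infty$. By (7), such a sequence has $a_n\to0$. Since $na_n\ge c$, it also has $n\to\infty$. It therefore suffices to prove $\ln(R_n/R)=O_p(\psi_n)$ along sequences with $a_n\to0$. Passing to a subsequence, we may assume that $p$ is bounded or tends to infinity. Let $q$ attain the minimum in (5), and call the $q$ orderings with smallest $\kappa$ good.

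*Step 1: one accurate estimate per good ordering.* We show that each good ordering has a nonrandom level $k$ with $\ln(1/\nu_k)\le na_n$ whose estimate satisfies
$$\|\hat\Omega\|=O_p(1),\qquad\|(\hat\Omega-\Omega)\delta\|^2=O_p(\psi_n), \tag{13}$$
with constants that do not depend on the ordering.

If $\kappa(\sigma)=p$ or $p$ is bounded, then $p/n=O(a_n)$, and (9) gives (13) for $k=*$. Assume now that $p\to\infty$, so that the event of Lemma 1 has probability tending to one.

If $\kappa(\sigma)=s_rs_c\ln p$, take the smallest level $k\ge s_c$. Then $k\le2s_c$ and $\ln(1/\nu_k)\le\ln p\le na_n$. Lemmas 1 and 2 give
$$\|\hat T^{(k)}-T\|+\|\hat D-D\|\le C\lambda\sqrt{s_rs_c}\le C\sqrt{a_n}.$$
Thus $\|\hat\Omega-\Omega\|^2\le Ca_n$, which implies (13).

If $\kappa(\sigma)$ equals its third entry, take $k=p$. Put $E=\hat T-T$ and $u=T\delta$, and let $J=\{j:t_j\ne0\}$. Since $\sum_j\rho_j^2\le\varphi\lambda^2$ and $c_0$ is small, Lemma 1 applies to all rows. It gives
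$$\|E\|_F^2+\lambda\sum_{j,l}|E_{jl}|+\max_j|\hat d_j^2-\tilde d_j^2|\le C\varphi\lambda^2,\qquad\|\hat T\|+\|\hat D^{-1}\|\le C.$$
For $j\notin J$ we have $\rho_j=0$, so row $j$ of $E$ vanishes and $\hat d_j^2=\tilde d_j^2$. The vector $u_J$ involves at most $2\varphi$ coordinates of $\delta$, so $\|u_J\|^2\le C(\Delta_p^2\wedge\varphi)$. Now write
$$(\hat\Omega-\Omega)\delta=\hat T^{\mathrm T}\hat D^{-1}E\delta+E^{\mathrm T}D^{-1}u+\hat T^{\mathrm T}(\hat D^{-1}-D^{-1})u.$$
The norm of $E\delta$ is bounded both by $\|E\|_F\|\delta\|$ and by $\|\delta\|_\infty\sum|E_{jl}|$. The second term has norm at most $C\|E\|_F\|u_J\|$. Splitting the third term at $\tilde d_j^2$, we obtain
$$\|(\hat\Omega-\Omega)\delta\|^2\le C(\Delta_p^2\wedge\varphi)\varphi\lambda^2+C\sum_ju_j^2(\tilde d_j^2-d_j^2)^2 .$$
The last sum has expectation at most $C\Delta_p^2/n\le Cp/n$. This proves (13).

*Step 2: the prior mass of accurate directions.* Index the base classifiers by $i=(t,k)$, and let $\pi_i$ be proportional to $\nu_k$. Put $\tilde\beta=\Omega\hat\delta$. Let $\tau_i$ be the tangent of the $\Sigma$-angle between $\hat\beta_i$ and $\tilde\beta$. This angle is acute, because $\hat\beta_i^{\mathrm T}\Sigma\tilde\beta=\hat\delta^{\mathrm T}\hat\Omega_i\hat\delta>0$.

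Since $\|\hat\delta-\delta\|^2=O_p(p/n)$, the $\Sigma$-angle between $\tilde\beta$ and $\beta$ is $O_p(\sqrt{a_n})$. By (13), the classifier chosen for each good ordering has $\tau_i^2=O_p(a_n)$. Apply Markov's inequality to the number of good orderings where $\tau_i^2>K_1a_n$. For $K_1$ large, with probability as close to one as desired, at least half of them have $\tau_i^2\le K_1a_n$. On this event, $G=\{i:\tau_i^2\le K_1a_n\}$ satisfies
$$\pi(G)\ge\frac{q}{8M}e^{-na_n}\ge e^{-Cna_n}.$$

*Step 3: the vote.* Condition on $Z$ and the sample means. With $b_0=\tilde\beta/\|\tilde\beta\|_\Sigma$, write $\hat\beta_i$ as a positive multiple of $b_0+\tau_ib_i$, where $\|b_i\|_\Sigma=1$ and $b_i^{\mathrm T}\Sigma b_0=0$. Then $b_i^{\mathrm T}\hat\delta=0$. So the weights (4) are those of Lemma 3, with $g=Wb_0$ and $g_i=Wb_i$.

Apply that lemma with $\varepsilon=K_1a_n$ and $\gamma=K_2a_n$, choosing first $K$ and then $K_2$ large. Since $ma_n\ge c$, with probability as close to one as desired, weight at least $3/4$ lies on classifiers with $\tau_i^2\le K_2a_n$. Their $\Sigma$-angles to $\beta$ are simultaneously $O_p(\sqrt{a_n})$. Lemma 4 gives $\ln(R_n/R)=O_p(\psi_n)$, which proves (6).

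*Step 4: the consequences.* Since $(\ln\Phi)'(-y)\ge y$ for $y\ge0$, we have
$$\ln\Phi(-(1-x)\Delta_p/2)-\ln R\ge x\Delta_p^2/8,\qquad0\le x\le1.$$
Together with (6) and $R_n\ge R$, this gives (i). Part (ii) follows by exponentiating (6). Part (iii) follows from $|\ln R|\ge\Delta_p^2/8$. For (iv), combine the third case of Step 1 with Lemma 4(a). □

### A.2. Proof of Theorem 2

Part (iii) follows from (i), (ii) and Definition 2. The upper bound in (ii) follows from (6) and (7).

**Upper bound in (i).** Let $v=2\varphi\wedge p$. For a set $V$ of $v$ variables, let $S^V$ retain the diagonal and the $V\times V$ block of $S$, with zeros elsewhere. Let $\|\cdot\|_{(2v)}$ be the largest spectral norm of a principal submatrix of order at most $2v$. Choose $\hat V$ to minimize $\|S-S^V\|_{(2v)}$. Clip the eigenvalues of $S^{\hat V}$ to $[1/h_1,h_1]$, and use the inverse of the result as $\hat\Omega$ in (1).

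Put $\eta=\|S-\Sigma\|_{(2v)}$. By (9) and a union bound over subsets,
$$\eta^2\wedge1=O_p\{1\wedge\bar\varphi\ln(ep/\bar\varphi)/n\}.$$
There is a set $V_0$ of $v$ variables containing both indices of every nonzero subdiagonal entry of $T$. All off-diagonal entries of $\Sigma$ outside $V_0\times V_0$ vanish, so $\|S^{V_0}-\Sigma\|\le\eta$. The choice of $\hat V$ then gives $\|S^{\hat V}-\Sigma\|_{(2v)}\le3\eta$.

Both $S^{\hat V}$ and $\Sigma$ are block diagonal, with one block $V_0\cup\hat V$ and singletons otherwise. Hence $\|S^{\hat V}-\Sigma\|\le3\eta$. Clipping preserves the blocks and moves the matrix by at most $3\eta$, so $\|\hat\Omega-\Omega\|\le C(\eta\wedge1)$. Using (C3) on the large block,
$$\|(\hat\Omega-\Omega)\delta\|^2\le C(\eta^2\wedge1)(\Delta^2\wedge\varphi)+C\sum_j\delta_j^2(S_{jj}-\Sigma_{jj})^2 .$$
The last sum and $\|\hat\Omega(\hat\delta-\delta)\|^2$ are both $O_p(p/n)$. Lemma 4(a) and (7) complete the upper bound.

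**Lower bounds.** Reductions from classification to estimation appear in Azizyan et al. (2013) and Cai and Zhang (2019). Here we need one that keeps track of the ratio for large $\Delta$, and that allows the test point to carry information about $\Sigma$.

**Lemma 5.** *Consider a prior on finitely many $\theta\in\Theta$, each with $\mu=0$ and with the eigenvalues of $\Sigma$ in $[3/4,4/3]$. Suppose that, for some unit vector $v_0$, the value $v_0^{\mathrm T}\beta$ is the same at all these points and is at least $\Delta/2$.*

*Given $\theta$, let $Y$ consist of the training set and an independent $z\sim N(0,\Sigma-I/2)$. Given $Y$, draw $\theta'$ from the posterior, independently of $\theta$, and let $\beta'$ be its discriminant vector. If $P(\|\beta-\beta'\|^2\ge\psi)\ge1/8$, then every rule has $P\{\ln(R_n/R)\ge c\psi\}\ge1/64$ at some point of the support.*

*Proof.* The class densities equal the $N(0,\Sigma)$ density times $\exp(\pm\beta^{\mathrm T}x/2-\Delta_p^2/8)$. Let $x=z+w$ with an independent $w\sim N(0,I/2)$. For the trained classifier $h$, define
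$$\ell(\theta,Y)=E_w\big[\sinh(|\beta^{\mathrm T}x|/2)\,\mathbb I\{h(x)\ne h^*_\theta(x)\}\big].$$
From (12) and $R\le e^{-\Delta_p^2/8}/\Delta_p$ we get
$$R_n/R-1\ge\Delta\,E\{\ell(\theta,Y)\mid\theta,\text{ training set}\}. \tag{14}$$

The norms of $\beta$ and $\beta'$ lie in $[\Delta/2,3\Delta]$. Let $\omega$ be their Euclidean angle, and let $t\beta'$ be the projection of $\beta$ on the line through $\beta'$. Taking inner products with $v_0$ gives $|1-t|\Delta/2\le\|\beta-t\beta'\|$. Hence
$$\|\beta-\beta'\|\le7\|\beta-t\beta'\|\le21\Delta\sin\omega.$$
Put $a=\sqrt\psi/(21\Delta)$ and $b=\beta/\|\beta\|$. By hypothesis and Chebyshev's inequality, the event $\{\sin\omega\ge a,\ |b^{\mathrm T}z|\le4\}$ has probability at least $1/16$. In particular $a\le1$.

Fix $(\theta,\theta',Y)$ in this event. Write $\beta'/\|\beta'\|=b\cos\omega+b_\perp\sin\omega$, with $b_\perp$ a unit vector orthogonal to $b$. As functions of $w$, the variables $U_1=b^{\mathrm T}x$ and $U_2=b_\perp^{\mathrm T}x$ are independent normals of variance $1/2$, and $|EU_1|\le4$. For $\tau\ge1$, the event
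$$|U_2|\ge3\tau,\qquad\tau a\le-U_1\,\mathrm{sign}(U_2)\le2\tau a$$
thus has probability at least $ca\,e^{-C_1\tau^2}$, whatever the mean of $U_2$. Here $C_1$ is an absolute constant. On this event, $\beta^{\mathrm T}x$ and $\beta'^{\mathrm T}x$ have opposite signs and moduli at least $\tau a\Delta/2$. So $h(x)$ disagrees with one of the two Bayes rules, and
$$\ell(\theta,Y)+\ell(\theta',Y)\ge ca\,e^{-C_1\tau^2}\sinh(\tau a\Delta/4)=:2\ell_0 .$$

The pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law, so $P\{\ell(\theta,Y)\ge\ell_0\}\ge1/32$. With probability at least $1/64$, the conditional probability of this event given $\theta$ and the training set is then at least $1/64$. In that case (14) gives
$$R_n/R-1\ge cy\,e^{-C_1\tau^2}\sinh(\tau y/4),\qquad y=a\Delta=\sqrt\psi/21.$$
If $y$ exceeds a large constant, take $\tau=y/(8C_1)$, so that the right side is at least $e^{cy^2}$. Otherwise take $\tau=1$, so that it is at least $cy^2$. Both cases give $\ln(R_n/R)\ge c\psi$. The probability was averaged over the prior, so the bound holds at some point of the support. □

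We apply Lemma 5 to three priors, all with $\mu=0$. Each has independent uniform labels $\xi_1,\dots,\xi_N$ and two properties:

- **(P1)** $\|\beta-\beta'\|^2\ge\Gamma\sum_j\mathbb I\{\xi_j\ne\xi_j'\}$.
- **(P2)** Every guess of $\xi_j$ from $Y$ is wrong with probability at least $1/4$.

The label $\xi'_j$ is such a guess. So the sum in (P1) has mean at least $N/4$, and it is at least $N/8$ with probability at least $1/8$. Lemma 5 then applies with $\psi=N\Gamma/8$.

Below, $c_1$ is a sufficiently small constant. It makes $\|\Sigma-I\|$ as small as (C1) and Lemma 5 require. We also use the standard fact that two normal laws with equal means, and spectra in a fixed compact subset of $(0,\infty)$, have Kullback–Leibler divergence at most $C$ times the squared Frobenius distance of their covariances.

Let $\delta^0$ have norm $\Delta$ and support in the first $\lceil\Delta^2\rceil$ coordinates, with the first $\lfloor\Delta^2\rfloor$ entries equal to 1. Let $V_1$ be the next $\lfloor p/2\rfloor$ coordinates, and let $e_j$ denote the coordinate vectors.

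*Prior 1: unknown means.* Take $\Sigma=I$ and
$$\delta=\delta^0+\gamma\sum_{j\in V_1}\xi_je_j,\qquad\xi_j=\pm1,\qquad\gamma^2=c_1(n^{-1}\wedge\Delta^2/p).$$
These points lie in $\Theta_1\cap\Theta_2$, and $v_0=\delta^0/\Delta$ is admissible. Property (P1) holds with $\Gamma=4\gamma^2$. Flipping one sign changes the law of $Y$ by divergence $n\gamma^2/2\le c_1/2$, so Pinsker's inequality gives (P2). The resulting lower bound has order $\Delta^2\wedge(p/n)$.

*Prior 2: total count.* For $\varphi=1$, Prior 1 already gives the rate in (i). For $\varphi\ge2$, put
$$k=\lfloor\Delta^2\wedge(\varphi/2)\rfloor,\qquad N=\lfloor(\varphi/2)\wedge(p/8)\rfloor,\qquad L=\lfloor|V_1|/N\rfloor\ge4.$$
Choose $N$ disjoint blocks of size $L$ in $V_1$, and let $\xi_j$ be a uniform element of block $j$. Define
$$g=\frac{c_1}{\sqrt k}\sum_{l\le k}e_l,\qquad f=\gamma\sum_{j\le N}e_{\xi_j},\qquad\gamma^2=c_1\Big(\frac{\ln L}n\wedge\frac1N\Big).$$
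Take $\delta=\delta^0$, $D=I$ and $T=I-e_p(g+f)^{\mathrm T}$. In the natural ordering, $T$ has $k+N\le\varphi$ nonzero subdiagonal entries. Direct calculation gives
$$\Delta_p^2=\Delta^2+c_1^2k,\qquad\beta=\delta-c_1\sqrt k\,(e_p-g-f).$$
Thus $v_0=\delta/\|\delta\|$ is admissible, and (P1) holds with $\Gamma=2c_1^2k\gamma^2$.

Changing one label changes the law of $Y$ by divergence at most $Cn\gamma^2\le\frac14\ln L$. By Fano's inequality, even with the other labels revealed, a guess of $\xi_j$ errs with probability at least $1-\frac14-\ln2/\ln L\ge\frac14$. This is (P2). The lower bound has order
$$kN\gamma^2\asymp(\Delta^2\wedge\varphi)\{1\wedge\bar\varphi\ln(ep/\bar\varphi)/n\}.$$
Together with Prior 1, this proves (i).

*Prior 3: row and column counts.* We hide sparse vectors of constant sign, in the spirit of Cai and Zhou (2012) and Collier et al. (2017). Put
$$s=\max(s_r,s_c),\quad s'=s_r\wedge s_c,\quad L=\Big\lfloor\frac p{2s}\Big\rfloor,\quad N=s'\Big\lfloor\frac L2\Big\rfloor,\quad\gamma^2=c_1\Big(\frac{\ln p}n\wedge\frac1{ss'}\Big).$$
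Take disjoint sets of variables $U$ and $V$, where $U$ consists of $s$ blocks of size $L$ and $|V|=N$. Let $\delta$ equal $\zeta=\Delta/\sqrt{sL}\le1$ on $U$, equal 1 at one coordinate outside $U\cup V$, and vanish elsewhere.

Split $V$ into $s'$ groups of size $\lfloor L/2\rfloor$. Independently for each group and each block, draw a uniform injection of the group into the block. Each $j\in V$ thereby receives a set $B_j\subset U$ with one element per block. Let $F$ be the $V\times U$ matrix with rows $f_j=\gamma\xi_j\mathbf 1_{B_j}$, where $\xi_j=\pm1$. It has $s$ nonzero entries per row and at most $s'$ per column, so $\|F\|^2\le ss'\gamma^2\le c_1$.

Define the centred variables as follows, with standard normal errors $\varepsilon$ and all other coordinates independent and standard normal.

- If $s_r\ge s_c$, place $U$ before $V$, with $X_U\sim N(0,I)$ and $X_V=FX_U+\sqrt{1-s\gamma^2}\,\varepsilon$. Then $\beta_V=-s\gamma\zeta\xi/(1-s\gamma^2)$ and $\Delta_p^2=\Delta^2+1+N(s\gamma\zeta)^2/(1-s\gamma^2)$.
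- If $s_r<s_c$, place $V$ before $U$, with $X_V\sim N(0,I)$ and $X_U=F^{\mathrm T}X_V+\varepsilon$. Then $\beta_V=-s\gamma\zeta\xi$ and $\Delta_p^2=\Delta^2+1$.

Since $N(s\gamma\zeta)^2\le c_1\Delta^2$, the points lie in $\Theta_2$. In both cases $\Delta_p$ is constant on the support, so $v_0=\delta/\|\delta\|$ is admissible. Property (P1) holds with $\Gamma=4(s\gamma\zeta)^2$, and
$$N\Gamma\asymp\Delta^2ss'\gamma^2\asymp\Delta^2(1\wedge s_rs_c\ln p/n).$$

It remains to verify (P2). Reveal every row of $F$ except $f_j$. The elements of $B_j$ are then independent, each uniform over at least $L/2$ free positions. Let $P_0$ be the model with $f_j=0$ and unit variance for $X_j$. Let $\mathcal L_f$ be the likelihood ratio, for one observation, of the model with $f_j=f$ against $P_0$. Gaussian integration gives
$$E_0\mathcal L_f\mathcal L_{f'}=(1-f^{\mathrm T}f')^{-1}\quad\text{or}\quad(1-2f^{\mathrm T}f')^{-1/2}$$
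in the first and second case respectively. Both are at most $e^{2f^{\mathrm T}f'}$ when $0\le f^{\mathrm T}f'\le1/4$.

Fix the sign $\xi_j$, and let $B,B'$ be independent copies of $B_j$. For $2c_1\le\epsilon$, the chi-square divergence of the mixed law of the training set from its law under $P_0$ satisfies
$$1+\chi^2\le Ee^{2n\gamma^2|B\cap B'|}\le(1+2p^{2c_1}/L)^s\le\exp(8s^2p^{2c_1-1})\le\exp(8p^{-\epsilon}).$$
Replacing the law of $z$ by its law under $P_0$ costs at most $C\|f_j\|\le C\sqrt{c_1}$ in total variation, by Pinsker's inequality. For small $c_1$ and large $p$, the laws of $Y$ under $\xi_j=1$ and $\xi_j=-1$ are therefore each within total variation $1/4$ of a common law. This gives (P2). Priors 1 and 3 together prove (ii). □

### A.3. Proof of Proposition 1

We use the polynomial approximation idea of Demko et al. (1984). Constants may now depend on $d$ and $b$. Fix an ordering. Let $U$ consist of $j$ and its predecessors, and let $V$ be the remaining variables. Then $t_{jl}=G_{jl}/G_{jj}$ and $G_{jj}\ge1/h_1$, where
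$$G=(\Sigma_{UU})^{-1}=\Omega_{UU}-\frac1{h_1}\sum_{i\ge0}\Omega_{UV}(I-\Omega_{VV}/h_1)^i\,\Omega_{VU}.$$
The $i$th summand has norm at most $h_1^2(1-h_1^{-2})^i$. Its $(j,l)$ entry vanishes when $\mathrm{dist}(j,l)>(i+2)b$. Hence $|t_{jl}|\le Ce^{-c\,\mathrm{dist}(j,l)}$ under every ordering.

Since $\lambda\ge c/\sqrt n$, entries at distance greater than $C\ln n$ contribute $O(1)$ to any capped row or column sum. There are $O(\ln^dn)$ other entries, each contributing at most 1. □

## References

Azizyan, M., Singh, A., Wasserman, L., 2013. Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. Adv. Neural Inf. Process. Syst. 26.

Bickel, P.J., Ritov, Y., Tsybakov, A.B., 2009. Simultaneous analysis of Lasso and Dantzig selector. Ann. Stat. 37, 1705–1732.

Cai, T., Liu, W., 2011. A direct estimation approach to sparse linear discriminant analysis. J. Am. Stat. Assoc. 106, 1566–1577.

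Cai, T., Liu, W., Luo, X., 2011. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. J. Am. Stat. Assoc. 106, 594–607.

Cai, T., Zhang, L., 2019. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. J. R. Stat. Soc. B 81, 675–705.

Cai, T., Zhou, H.H., 2012. Optimal rates of convergence for sparse covariance matrix estimation. Ann. Stat. 40, 2389–2420.

Catoni, O., 2007. PAC-Bayesian Supervised Classification. Institute of Mathematical Statistics.

Collier, O., Comminges, L., Tsybakov, A.B., 2017. Minimax estimation of linear and quadratic functionals on sparsity classes. Ann. Stat. 45, 923–958.

Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. Math. Comput. 43, 491–499.

Fan, Y., Jin, J., Yao, Z., 2013. Optimal classification in sparse Gaussian graphic model. Ann. Stat. 41, 2537–2571.

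Gao, Z., Wang, X., Kang, X., 2023. Ensemble LDA via the modified Cholesky decomposition. Comput. Stat. Data Anal. 188, 107823.

Girard, R., 2009. Fast rate of convergence in high dimensional linear discriminant analysis. arXiv:0909.2191.

Huang, J., Liu, N., Pourahmadi, M., Liu, L., 2006. Covariance matrix selection and estimation via penalised normal likelihood. Biometrika 93, 85–98.

Lecué, G., 2007. Optimal rates of aggregation in classification under low noise assumption. Bernoulli 13, 1000–1022.

Lee, K., Lee, J., Lin, L., 2019. Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. Ann. Stat. 47, 3413–3437.

Liu, Y., Ren, Z., 2020. Minimax estimation of large precision matrices with bandable Cholesky factor. Ann. Stat. 48, 2428–2454.

Mai, Q., Zou, H., Yuan, M., 2012. A direct approach to sparse discriminant analysis in ultra-high dimensions. Biometrika 99, 29–42.

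Maillard, G., Arlot, S., Lerasle, M., 2021. Aggregated hold-out. J. Mach. Learn. Res. 22.

Pourahmadi, M., 1999. Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. Biometrika 86, 677–690.

Raskutti, G., Wainwright, M.J., Yu, B., 2010. Restricted eigenvalue properties for correlated Gaussian designs. J. Mach. Learn. Res. 11, 2241–2259.

Shao, J., Wang, Y., Deng, X., Wang, S., 2011. Sparse linear discriminant analysis by thresholding for high dimensional data. Ann. Stat. 39, 1241–1265.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Verzelen, N., 2010. Adaptive estimation of covariance matrices via Cholesky decomposition. Electron. J. Stat. 4, 1113–1150.

Yu, G., Bien, J., 2017. Learning local dependence in ordered data. J. Mach. Learn. Res. 18.

Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. B 76, 217–242.
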